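# ON THE STRONG LAWS ATTAINABLE IN PSEUDO-GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Baños [2] studied two-person zero-sum games in which player I knows nothing except his own pure strategies, and called them *pseudo-games*. We keep his format. Player I has a set $A$ of $m$ pure strategies, $2\le m<\infty$, and player II has a measurable space $B$ of them. The choices $a$ and $b$ cost player I a random amount with distribution $P_{(a,b)}$. These distributions depend measurably on $b$ and have uniformly bounded second moments. For a mixed strategy $p$ put $P_{(p,b)}=\sum_a p(a)P_{(a,b)}$. The value of the pseudo-game $G$ is

$$v_G=\min_p\,\sup_b\int x\,dP_{(p,b)}(x),\tag{1.1}$$

and a minimizing $p$ is a minimax strategy.

The game is repeated indefinitely, each repetition being a *subgame*. Let $X_j$ be the loss in subgame $j$, and write $X=(X_1,X_2,\dots)$, $X^j=(X_1,\dots,X_j)$ and $S_N=X_1+\dots+X_N$. A *rule* for player I is a Borel function assigning a mixed strategy to each record of his own past pure choices and losses. (Baños's rules do not use the pure choices. Remark 3 shows that ours must.) A rule for player II may depend on $G$, on player I's rule, and on the entire past. Given the past, the two pure choices are drawn independently. We say that a rule for player I *secures* the event $W$ in $G$ if $\Pr(X\in W)=1$ against every rule of player II.

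Baños found a rule that secures $\limsup S_N/N\le v_G$ in every $G$. A player who knows the game and repeats a minimax strategy obtains more than this law of large numbers. If $v_G\le v$, his losses satisfy, for some constant $M$ and all $j$,

$$E(X_j\mid X^{j-1})\le v,\qquad E(X_j^2\mid X^{j-1})\le M\quad\text{a.s.},\tag{1.2}$$

so he enjoys every almost sure consequence of (1.2). We ask which of these consequences can be had without knowing the game.

Call a Borel set $W$ of real sequences a *strong law at level $v$* if it has probability one for every sequence of random variables satisfying (1.2) for some $M$. Our main result is that all such laws can be had, once the level is given.

**THEOREM.** *For every strong law $W$ at level $v$ there is a rule for player I, depending only on $m$, $v$ and $W$, that secures $W$ in every pseudo-game $G$ with $v_G\le v$.*

A countable intersection of strong laws is a strong law, so any countable list can be secured at once. No rule secures all of them (Remark 2).

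We prove a more general form. Let $\mathcal X$ be a closed set of real numbers known to contain the losses. A *guarantee* is a nonempty, weakly compact set $K$ of distributions on $\mathcal X$. It is *full* if every point of $\mathcal X$ is an atom of some member of $K$. The game $G$ *offers* $K$ if some mixed strategy $p^*$ satisfies

$$P_{(p^*,b)}\in K\quad\text{for all }b\in B.\tag{1.3}$$

A *$K$-sequence* is a random sequence in which the conditional distribution of each term, given its predecessors, lies a.s. in $K$. A Borel set $W\subset\mathcal X^\infty$ is a *law for $K$* if it has probability one for every $K$-sequence. It is a *tail event* if membership in it is unaffected by changing finitely many terms.

Theorem 5.1 concerns an event that is a law for each of countably many guarantees. If the event is a tail event, or the guarantees are full, one rule secures it in every game offering any of them. Player I is told neither which guarantee is offered nor anything about $p^*$.

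Three further results measure what ignorance does cost.

- For losses in $[0,1]$ and a given level $0<v<1$, an event whose probability is at most $\alpha$ under (1.2) can be held to probability $O(\alpha^{1/m})$ in every game with $v_G\le v$. The constant depends on $v$ and on the game, and the exponent $1/m$ is best possible (Theorem 5.2).
- For losses in $[0,1]$ and laws of Borel–Cantelli type, one rule serves countably many levels at once, so the value need not be known (Theorem 5.3). This fails for general laws (Remark 1).
- In finite matrix games with nonrandom entries, any prescribed Borel tail event that an informed player can secure, by whatever rule, can be secured with no knowledge of the game. For a bounded numerical tail criterion, the informed player's bound can be met to within $\epsilon$ with probability $1-\epsilon$ (Theorem 5.4). This fails for random payoffs (Remark 4).

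The idea of turning a law into a martingale and then keeping the martingale bounded comes from defensive forecasting [18]. This and other earlier work is discussed in Remark 5.

**2. Examples.** The level is known, for instance, when the game is known to be symmetric ($v=0$), or when player I is paid a fee $v$ per subgame which he knows to be adequate.

(a) Let $d_N$ be positive and increasing with $\sum d_N^{-2}<\infty$. By the martingale convergence theorem and Kronecker's lemma,

$$\limsup\,(S_N-Nv)/d_N\le 0\tag{2.1}$$

is a strong law at level $v$.

(b) Suppose the losses are bounded, by an unknown constant. For integers $i\ge|v|$ let $K_i$ consist of the distributions on $[-i,i]$ with mean at most $v$. A supermartingale with bounded increments cannot tend to $+\infty$. Hence the tail event

$$\liminf\,(S_N-Nv)<\infty\tag{2.2}$$

is a law for every $K_i$, and one rule secures it in all such games with $v_G\le v$. The total excess loss, the cost of learning included, returns infinitely often below a finite level.

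(c) Suppose every loss is $0$ or $1$, as in Baños's game of matching pennies against a spy. Let $0<v<1$ and let $K$ consist of the distributions on $\{0,1\}$ with mean at most $v$. This guarantee is full. Call $W$ *decreasing* if $y\in W$ and $x\le y$ termwise imply $x\in W$.

Every $K$-sequence can be coupled to lie termwise below independent tosses of a coin with bias $v$. So a decreasing Borel event that is almost sure for the coin is a law for $K$. Conversely, if $B$ is finite and $v_G=v$, an optimal strategy of player II makes the losses dominate the coin tosses. Thus, *in finite games with losses $0$ and $1$ and value $v$, a player who knows only $v$ can secure exactly the same decreasing Borel events as a player who knows the game, namely those that are almost sure for the coin.*

For example, put $\sigma^2=v(1-v)$ and fix a positive nondecreasing $\psi$ with $\sum\psi(N)N^{-1}e^{-\psi(N)^2/2}<\infty$. By the classical theorems on coin tossing [5], [6], one rule secures all of the following whenever $v_G\le v$:

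$$\limsup\frac{S_N-Nv}{(2N\log\log N)^{1/2}}\le\sigma,\qquad \liminf\frac{S_N-Nv}{(2N\log\log N)^{1/2}}\le-\sigma,\tag{2.3}$$

$$S_N-Nv\le\sigma N^{1/2}\psi(N)\quad\text{for all large }N,\tag{2.4}$$

$$\limsup\frac{\text{longest string of ones in }X^N}{\log N}\le\frac1{\log(1/v)}.\tag{2.5}$$

None of the constants involves $m$.

(d) For $0<\theta<1$ let $G_\theta$ have $A=\{0,1\}$ and $B=\{-1,1\}$. The loss is $1$ with probability

$$\tfrac12+\tfrac12\,b\,(a-\theta)\tag{2.6}$$

and is $0$ otherwise. Choosing $a=1$ with probability $\theta$ makes the loss a fair toss. With any other probability, player II can bias it in either direction. Take $K$ to consist of the fair coin alone. Then any prescribed Borel event that is almost sure for fair coin tossing is secured by one rule in all the games $G_\theta$. In particular, a player who does not know $\theta$ can make his losses a Martin-Löf random sequence, against an opponent who does.

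**3. The class of rules.** A *test* for the guarantee $K$ is a Borel function $T$, from finite sequences in $\mathcal X$ to $[0,\infty]$, such that

$$\int T(hx)\,\mu(dx)\le T(h)\quad\text{for all finite sequences }h\text{ and all }\mu\in K.\tag{3.1}$$

Here $hx$ is $h$ followed by $x$, and $\emptyset$ will denote the empty sequence. Countable infima, increasing limits and countable positive combinations of tests are tests. A test is *proper* if it is everywhere positive and finite.

Given a proper test $T$ and a limit $L>1$, a *run* is the following procedure. It may be begun after any subgame.

(i) Give each $a\in A$ an open account with balance $w_a=1$.

(ii) In each subgame choose among the strategies with open accounts, taking $a$ with probability $\gamma/w_a$, where $\gamma$ makes these probabilities sum to one.

(iii) After subgame $j$, multiply the balance of the strategy just used by $T(X^j)/T(X^{j-1})$. If the balance now exceeds $L$, close the account.

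(iv) The run *ends* when all accounts are closed.

As an illustration, let $m=2$ and $L=2$, and let $T$ be multiplied by $3/2$ after a loss of $1$ and by $1/2$ after a loss of $0$. Player I starts with $(\frac12,\frac12)$. If he draws the first strategy and loses $1$, the balances become $(\frac32,1)$ and he plays $(\frac25,\frac35)$. If he then draws the second and loses $0$, they become $(\frac32,\frac12)$ and he plays $(\frac14,\frac34)$. Another loss of $1$ with the first strategy would close its account.

Given proper tests $T_1,T_2,\dots$, the rule $P(T_1,T_2,\dots)$ consists of consecutive runs, each begun when the previous one ends. The $k$th run has limit $2^k$ and test $T_{i(k)}$, where $i(1),i(2),\dots$ is a fixed sequence containing every positive integer infinitely often.

**4. The method of proof.** We first replace a law by a test. The following form of Ville's theorem [16] is close to results of Maitra, Purves and Sudderth [12] and of Vovk [17], and we claim no novelty for it. Because we need Borel tests on a continuum of outcomes, we give a proof, which follows Vovk's plan.

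Let $Y$ be a compact metric space. For each finite sequence $h$ in $Y$ let $K(h)$ be a nonempty set of distributions on $Y$. Suppose that $\{(h,\mu):h\in Y^n,\ \mu\in K(h)\}$ is closed for each $n$. Define tests by (3.1) with $K(h)$ in place of $K$. Call a distribution $\pi$ on $Y^\infty$ *admissible* if it is generated by Borel transition probabilities $\mu_h\in K(h)$.

**LEMMA 4.1.** *Let $D\subset Y^\infty$ be Borel, and let $\alpha>\sup\pi(D)$, the supremum being over admissible $\pi$. There is a test $T\le1$ with $T(\emptyset)<\alpha$ such that $T(y^n)\to1$ for every $y\in D$.*

PROOF. We use three standard facts.

(F1) If bounded upper semicontinuous (u.s.c.) functions on a compact metric space decrease to a limit, their maxima decrease to the maximum of the limit.

(F2) If $\varphi$ is bounded and u.s.c. on $Y^{n+1}$, then $\max_{\mu\in K(h)}\int\varphi(hy)\,\mu(dy)$ is u.s.c. in $h\in Y^n$, and a maximizer can be chosen as a Borel function of $h$ ([3], Propositions 7.31 and 7.33).

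(F3) (Choquet; see [9], Theorem 30.13, or [17].) Let $I$ be a finite monotone function on all subsets of a compact metric space, continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $I(D)=\sup\{I(C):C\subset D,\ C\text{ compact}\}$ for every Borel $D$.

For arbitrary $D\subset Y^\infty$, let $I(D)$ be the infimum of $T(\emptyset)$ over the tests $T\le1$ that tend to $1$ on $D$. Clearly $I$ is monotone and at most $1$. These tests are supermartingales under every admissible $\pi$, so $\pi(D)\le I(D)$ for Borel $D$.

*Compact sets.* Let $C$ be compact and let $C_n$ be its projection on $Y^n$. For $h$ of length at least $n$, let $\varphi_n(h)$ be $1$ if the first $n$ terms of $h$ form a point of $C_n$, and $0$ otherwise. For shorter $h$ define recursively

$$\varphi_n(h)=\max_{\mu\in K(h)}\int\varphi_n(hy)\,\mu(dy).\tag{4.1}$$

By (F2), $\varphi_n$ is an u.s.c. test, and $I(C)\le\varphi_n(\emptyset)$. The $\varphi_n$ decrease to an u.s.c. function $\varphi$. By (F1), $\varphi$ satisfies (4.1) for every $h$.

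Borel maximizers for $\varphi$ define an admissible $\pi$ under which $\varphi(y^n)$ is a martingale. Since $\varphi(y^n)\le1_{C_n}(y^n)$ and $C$ is closed,

$$I(C)\le\varphi(\emptyset)\le\lim_n\pi(y^n\in C_n)=\pi(C)\le I(C).\tag{4.2}$$

Now let compact sets $C^k$ decrease to $C$. By compactness $C^k_n\downarrow C_n$ for each $n$. By (F1) and backward induction, the corresponding functions satisfy $\varphi^k_n(\emptyset)\downarrow\varphi_n(\emptyset)$. Hence $\lim_kI(C^k)\le\inf_n\varphi_n(\emptyset)=I(C)$.

*Increasing unions.* Let $D_k\uparrow D$ and $\beta>\sup_kI(D_k)$. Choose tests $T_k\le1$ with $T_k(\emptyset)<\beta$ that tend to $1$ on $D_k$. Put $U_k=\inf_{i\ge k}T_i$ and $U=\sup_kU_k$. These are tests, and $U(\emptyset)\le\beta$.

For each $k$ and each rational $r\in(0,1)$ we construct a test $Z_{k,r}$. It starts at $1$ and stays constant until the first $h$ with $U_k(h)<r$. Let $i\ge k$ be the least index with $T_i(h)<r$. On the continuations $h'$ of $h$ put

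$$Z_{k,r}(h')=Z_{k,r}(h)\,\frac{T_i(h')+r-T_i(h)}{r},$$

up to and including the first $h'$ with $T_i(h')\ge(1+r)/2$. This completes one period. The function then stays constant until $U_k<r$ again, when a new period begins, and so on. At each step it is either constant or an increasing affine function of a test, so it is a test. Each completed period multiplies it by at least $(1+r)/(2r)>1$.

Suppose $y\in D_k$ and $U_k(y^n)<r$ infinitely often. Every period along $y$ is completed, because $y\in D_i$ for all $i\ge k$. So $Z_{k,r}$ is unbounded along $y$.

Let $Z$ be a combination of all the $Z_{k,r}$ with positive weights of total $\epsilon$, frozen as soon as it is at least $1$. For $y\in D_k$, either $U_k(y^n)\to1$ or $Z(y^n)\ge1$ eventually. Thus the test $\min(1,U+Z)$ tends to $1$ on $D$, and $I(D)\le\beta+\epsilon$. It follows that $I(D)=\sup_kI(D_k)$.

Now (F3) and (4.2) give $I(D)\le\sup_\pi\pi(D)$ for Borel $D$, which is the assertion. ∎

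The lemma applies to a guarantee $K$ on taking $K(h)=K$ and letting $Y$ be the closure of $\mathcal X$ in $[-\infty,\infty]$.

**LEMMA 4.2.** *Let $W$ be a law for $K$. If $K$ is full or $W$ is a tail event, there is a proper test $T$ for $K$ such that $T(x^n)\to\infty$ for every $x\in\mathcal X^\infty\setminus W$.*

PROOF. Suppose $K$ is full. Lemma 4.1 gives tests $U_n$ with $U_n(\emptyset)<2^{-n}$ that tend to $1$ outside $W$. Put $T=1+\sum_nU_n$. If $\mu\in K$ has an atom at $x$, then $T(hx)\le T(h)/\mu(\{x\})$. So $T$ is finite everywhere.

Suppose $W$ is a tail event. Fix $z\in\mathcal X$, and let $D_n$ be the set of sequences that fall outside $W$ when $n$ copies of $z$ are prefixed to them. Then $x\notin W$ if and only if $(x_{n+1},x_{n+2},\dots)\in D_n$. Prefixing $n$ independent draws from a member of $K$ to a $K$-sequence produces another $K$-sequence, so $D_n$ is null for every $K$-sequence.

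Take tests $U_n\le1$ with $U_n(\emptyset)<2^{-n}$ that tend to $1$ on $D_n$, and put

$$T(x^j)=1+\sum_{n\ge1}U_n(x_{n+1},\dots,x_j),$$

the argument being empty when $n\ge j$. This is a test with $1\le T(x^j)\le j+2$. Outside $W$ every term of the sum tends to $1$. ∎

It remains to keep such a test bounded. It would be a supermartingale if player I used $p^*$, but he does not know $p^*$, and under his actual play the test may drift upward. A run factors the test into $m$ balances. Because each strategy is used with probability inversely proportional to its balance, the balances cancel from the expected increment of $\sum_ap^*(a)w_a$, and this sum is a supermartingale. Player I cannot compute it and has no need to. It bounds the balances of the strategies that $p^*$ uses, and closing accounts bounds the others.

**5. The proof.** We record two properties of a run. The first holds along every play of every game with losses in $\mathcal X$.

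**LEMMA 5.1.** *Let a run with test $T$ and limit $L$ begin after subgame $t$. If it never ends, $T(X^j)$ is bounded in $j$. If $c\ge1$ and $T(hx)\le cT(h)$ for all $h$ and $x$, then $T(X^j)\le(cL)^m\,T(X^t)$ throughout the run.*

PROOF. After subgame $j$ of the run, $\prod_aw_a=T(X^j)/T(X^t)$. An open account has balance at most $L$. A closed account keeps a fixed finite balance, which under the second hypothesis is at most $cL$. ∎

**LEMMA 5.2.** *Suppose $p^*$ satisfies (1.3), and let $\delta$ be its least positive coordinate. Let a run with limit $L$ and a proper test $T$ for $K$ begin after any history. Whatever player II does, the conditional probability that the run ends is at most $1/(\delta L)$.*

PROOF. Let $\tau$ be the first subgame in which the account of some $a$ with $p^*(a)>0$ is closed. Let $\Phi_j$ be the value of $\sum_ap^*(a)w_a$ after subgame $\min(j,\tau)$. It is $1$ at the start of the run.

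Condition on the whole past before subgame $j$, with $\tau\ge j$, and on player II's pure choice $b$ in that subgame. Put

$$g(x)=T(X^{j-1}x)/T(X^{j-1})-1\ge-1.$$

Each $a$ with $p^*(a)>0$ is chosen with probability $\gamma/w_a$, and its balance then changes by $w_a\,g(X_j)$. The conditional expectation of $\Phi_j-\Phi_{j-1}$ is therefore

$$\sum_{a:\,p^*(a)>0}\frac{\gamma}{w_a}\;p^*(a)\,w_a\int g\,dP_{(a,b)}=\gamma\int g\,dP_{(p^*,b)}\le0,\tag{5.1}$$

by (1.3) and (3.1). Thus $\Phi$ is a nonnegative supermartingale. If the run ends, then $\tau<\infty$ and $\Phi_\tau>\delta L$. The maximal inequality gives the result. ∎

**THEOREM 5.1.** *Let $W\subset\mathcal X^\infty$ be a law for each of the guarantees $K_1,K_2,\dots$. Suppose that $W$ is a tail event or that every $K_i$ is full. Then one rule secures $W$ in every pseudo-game with losses in $\mathcal X$ that offers at least one $K_i$.*

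PROOF. Let $T_i$ be the test that Lemma 4.2 supplies for $W$ and $K_i$, and use the rule $P(T_1,T_2,\dots)$. Suppose $G$ offers $K_i$. For every $k$ with $i(k)=i$, Lemma 5.2 shows that the probability that the first $k$ runs all end is at most $2^{-k}/\delta$. Hence, with probability one, some run never ends.

The test of that run is bounded along $X$, by Lemma 5.1. Each of the tests tends to infinity outside $W$, so $X\in W$, whichever test it is. ∎

To obtain the theorem of Section 1, take $\mathcal X$ to be the real line. Let $K_i$ consist of the distributions with mean at most $v$ and second moment at most $(v-1)^2+i$. The second moment bound gives tightness and uniform integrability, and is preserved under weak limits, so $K_i$ is weakly compact. It is full, because it contains the distribution with a sufficiently small mass at any given $x$ and the rest at $v-1$. A strong law at level $v$ is a law for every $K_i$, and a pseudo-game with $v_G\le v$ offers $K_i$ for all large $i$.

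In the next two theorems the losses lie in $[0,1]$. For $0<v<1$ let $K[v]$ consist of the distributions on $[0,1]$ with mean at most $v$. Let $\bar\pi_v(D)$ be the supremum of the probability of $D$ over all $K[v]$-sequences. The distribution with mass $v$ at $x$ and $1-v$ at $0$ belongs to $K[v]$, so every test for $K[v]$ satisfies

$$T(hx)\le T(h)/v.\tag{5.2}$$

**THEOREM 5.2.** *Let $0<v<1$, and let $D\subset[0,1]^\infty$ be Borel with $\bar\pi_v(D)\le\alpha$, where $\alpha>0$. There is a rule such that, in every pseudo-game with losses in $[0,1]$ and $v_G\le v$, and against every rule of player II,*

$$\Pr(X\in D)\le\frac{(2\alpha)^{1/m}}{v\,\delta},\tag{5.3}$$

*where $\delta$ is the least positive coordinate of a minimax strategy.*

*Conversely, for each $n$ there is an event $D$ with $\bar\pi_v(D)=\alpha=v^n$ such that every rule has $\Pr(X\in D)\ge\alpha^{1/m}$ in some such game with $\delta=1$.*

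PROOF. Put $L=v(2\alpha)^{-1/m}$, so that the right side of (5.3) is $1/(\delta L)$. We may assume $L>1$. Adding a small constant to the test of Lemma 4.1 gives a proper test $T$ with $T(\emptyset)<2\alpha$ whose limit on $D$ is at least $1$. Begin a run with $T$ and $L$ at the outset, and play arbitrarily if it ends. If it never ends, Lemma 5.1 and (5.2) give

$$\sup_jT(X^j)\le(L/v)^m\,T(\emptyset)<1,$$

so $X\notin D$. Now (5.3) follows from Lemma 5.2.

For the converse let $D=\{x_1=\dots=x_n=1\}$. In the game $G_a$ player II has one strategy, $a$ costs $1$ with probability $v$ and $0$ otherwise, and all other choices cost $1$. Feed the given rule $n$ losses equal to $1$, and let $N_a$ be the random number of times it chooses $a$. The probability of $D$ in $G_a$ is $E(v^{N_a})$. Since $\sum_aN_a=n$, the average of these $m$ probabilities is at least $v^{n/m}$, by the inequality of the arithmetic and geometric means. ∎

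We turn to a player who is not given the level. A *Borel–Cantelli law at level $v$* is the event that only finitely many of $D_1,D_2,\dots$ occur, where each $D_k\subset[0,1]^\infty$ is Borel and depends on finitely many coordinates, and $\sum_k\bar\pi_v(D_k)<\infty$.

**THEOREM 5.3.** *For $i=1,2,\dots$ let $W_i$ be a Borel–Cantelli law at level $v_i\in(0,1)$. There is one rule which, in every pseudo-game $G$ with losses in $[0,1]$, secures every $W_i$ with $v_i\ge v_G$.*

PROOF. We first find, for each $i$, a proper test $T_i$ for $K[v_i]$ and a positive, nondecreasing, unbounded function $\omega_i$ such that

$$x\notin W_i\ \Longrightarrow\ T_i(x^N)\ge\omega_i(N)\ \text{ for infinitely many }N.\tag{5.4}$$

Let the events $D_k$ defining $W_i$ depend on the first $n_k$ coordinates, where $0=n_0<n_1<\cdots$. Lemma 4.1 gives tests $U_k\le1$ that tend to $1$ on $D_k$, with $\sum_kU_k(\emptyset)<\infty$. If $x\in D_k$ then $U_k(x^{n_k})=1$. Indeed, along the continuation of $x^{n_k}$ by zeros $U_k$ tends to $1$, and by (3.1) it does not increase.

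Choose positive $c_k\uparrow\infty$ with $\sum_kc_kU_k(\emptyset)<\infty$. Put $T_i=1+\sum_kc_kU_k$, which is finite by (5.2), and put $\omega_i(N)=c_k$ for $n_{k-1}<N\le n_k$. This gives (5.4).

Let $C_n=n\,(2^n/\min_{i\le n}v_i)^m$, and choose $N_1<N_2<\cdots$ so that

$$\omega_i(N_n)\ge n\prod_{l\le n}(C_l)^l\quad\text{for all }i\le n.\tag{5.5}$$

Stage $n$ consists of the subgames $N_n<j\le N_{n+1}$. In it player I takes the distinct numbers $u$ among $v_1,\dots,v_n$ in increasing order, and makes one run for each. The run at level $u$, if begun after subgame $t$, has limit $2^n$ and test

$$\sum_{i\le n,\ v_i\ge u}T_i/T_i(X^t),$$

which is a test for $K[u]$. A run in progress is abandoned when the stage is over. In subgames not covered by these instructions he plays arbitrarily. By Lemma 5.1 and (5.2), no $T_i$ occurring in the sum grows by a factor of more than $C_n$ during the run.

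Fix $G$ and $i$ with $v_i\ge v_G$. In stage $n\ge i$, the probability that the run at level $v_i$ is begun and has all its accounts closed is at most $2^{-n}/\delta$, by Lemma 5.2. Almost surely, therefore, every sufficiently late stage $n$ is filled by at most $n$ runs, all at levels $u\le v_i$. Each of them includes $T_i$.

So there is a finite random constant $\xi$ such that, for all large $n$ and all $N$ in stage $n$,

$$T_i(X^N)\le\xi\prod_{l\le n}(C_l)^l\le\xi\,\omega_i(N)/n.$$

By (5.4), $X\in W_i$. ∎

Let the $v_i$ run through the rationals in $(0,1)$ and take $D_k=\{S_k>kv_i+k^{2/3}\}$. The Azuma–Hoeffding inequality gives the required summability, and we recover Baños's conclusion for losses in $[0,1]$. One may also prescribe countably many further Borel–Cantelli laws at each rational level. In a game of rational value those at the exact value are then secured, although player I is never told that value.

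Finally, call $G$ a *matrix game* if $B$ is finite and every $P_{(a,b)}$ is a point mass. Player I knows neither the entries nor the number of columns. Only countably many histories can occur in such a game, so in the next theorem we do not require rules to be Borel.

**THEOREM 5.4.** (i) *For every Borel tail event $W$ there is one rule that secures $W$ in every matrix game in which some rule secures it.*

(ii) *Let $f$ be a Borel function from real sequences to $[0,1]$ that is unaffected by changing finitely many terms. Let $v_G(f)$ be the infimum of the $u$ for which some rule secures $\{f\le u\}$ in $G$. For every $0<\epsilon<1$ there is one rule such that, in every matrix game and against every rule of player II,*

$$\Pr\big(f(X)\le v_G(f)+\epsilon\big)\ge1-\epsilon.$$

PROOF. After subgame $t$, let $V$ be the finite set of losses seen so far. A *sketch* over $V$ is a nonempty set $H$ of columns in $(V\cup\{*\})^A$, regarded as a matrix game in which $*$ stands for an unseen loss. There are finitely many sketches over $V$, and we treat sketches over different sets $V$ as distinct. The *true* sketch is obtained from $G$ by replacing each entry outside $V$ by $*$.

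Say that $H$ is *good* for $(W,t)$ if some rule $\rho$ in $H$ secures the following: either $*$ occurs, or the sequence of outcomes with $t$ zeros prefixed lies in $W$. The sketch whose only column consists of stars is always good.

(a) *If some rule secures $W$ in $G$, the true sketch is good for $(W,t)$.* Take a history of $t$ subgames that has positive probability when that rule meets a fixed column, and let $\rho$ continue the rule from there until $*$ occurs. Any rule of player II in the true sketch can be copied in $G$ up to the first $*$. Since $W$ is a tail event, (a) follows.

Let $H$ be good, with rule $\rho$, and let $0<\eta<1$. Apply Lemma 4.1 with $Y=A\times(V\cup\{*\})$. For $K(h)$ take the finite set of distributions of the pair (choice, outcome) obtained by playing $\rho(h)$ against the columns of $H$. Every admissible distribution arises from a rule of player II. So there is a test $T$ with $T(\emptyset)<\eta/2$ that tends to $1$ on the plays where $\rho$ fails in its task.

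In a *trial* of $H$ for $W$ with tolerance $\eta$, player I follows $\rho$ from subgame $t+1$ on. He stops when a loss outside $V$ occurs, or else when $T$ reaches $1/2$. In the latter case $H$ is *rejected*. Two facts follow, the second from the maximal inequality.

(b) *If a trial never stops, then $X\in W$, whatever the game may be.*

(c) *A trial of the true sketch ends in rejection with conditional probability at most $\eta$.*

For (i), make consecutive trials, the $k$th with tolerance $2^{-k}$. Each time choose, among the sketches over the current $V$ that are good for $(W,t)$, one that has been tried least often. Suppose some rule secures $W$ in $G$. The set $V$ is eventually constant. If there are infinitely many trials, then by (a) the true sketch over the final $V$ is tried, and rejected, infinitely often. By (c) and the Borel–Cantelli lemma this has probability zero. Now apply (b).

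For (ii), give the $k$th trial tolerance $\epsilon2^{-k}$. Find the least $u\in\{\epsilon,2\epsilon,\dots\}$ such that some untried sketch over the current $V$ is good for $(\{f\le u\},t)$, and try that sketch for that event. If no untried sketch remains, play arbitrarily from then on.

By (c), with probability at least $1-\epsilon$ no true sketch is ever rejected. On that event the true sketch over the current $V$ is untried whenever a trial is to be chosen. Some multiple of $\epsilon$ lies in $(v_G(f),v_G(f)+\epsilon]$, so by (a) every trial has $u\le v_G(f)+\epsilon$. Only finitely many sketches can arise in $G$, so some trial never stops, and (b) applies. ∎

**6. Remarks.**

1. Theorem 5.3 does not extend to all laws, even for two levels. Let player II have one strategy. Let $a_1$ cost $\frac12$, and let $a_2$ cost $1$ with probability $r$ and $0$ otherwise. Take $r=\frac14$ in $G$ and $r=\frac34$ in $G'$, so that the values are $\frac14$ and $\frac12$.

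   A rule securing $\limsup S_N/N\le\frac14$ in $G$ a.s. uses $a_2$ infinitely often there. On the event that $a_2$ is not used after subgame $n$, the likelihood ratio of the two games is at most $3^n$. So the rule a.s. uses $a_2$ infinitely often in $G'$ as well. Then $S_N-N/2\to\infty$ in $G'$, contrary to (2.2).

2. The rule must depend on the law. Fix any rule, and let $p_j$ be the probability that it gives to $a=1$ in subgame $j$ of the game (2.6). Let $z_1,z_2,\dots$ be independent fair signs, and let player II choose $z_j\operatorname{sgn}(p_j-\theta)$, with $\operatorname{sgn}0=1$. Averaged over $z$, each loss is a fair toss independent of player I's record and present choice. So the distribution of $(p_j)$ does not depend on $\theta$.

   For one of $\theta=\frac14,\frac34$ we therefore have $\limsup N^{-1}\sum_{j\le N}|p_j-\theta|\ge\frac14$ with probability at least $\frac12$. The conditional mean of $1_{\{z_j=1\}}(X_j-\frac12)$, given the past, is $|p_j-\theta|/4$. By the martingale strong law and Fubini's theorem, there is a fixed sequence $z$ for which

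$$\limsup N^{-1}\sum_{j\le N,\ z_j=1}\big(X_j-\tfrac12\big)\ge\tfrac1{16}$$

   with positive probability. That this upper limit is at most $0$ is a strong law at level $\frac12$.

3. Player I must see his own pure choices. Suppose that in (2.6) $p_j$ is a function of the past losses alone, as in Baños's rules. We adapt the usual lower bound for continuum-armed bandits [10]. Put $\epsilon_j=j^{-2/5}/4$. Player II can mix so that $X_j=1$ has conditional probability $\frac12+\min(\epsilon_j,|p_j-\theta|/2)$. Let $\pi_\theta$ be the resulting distribution of $X$, and let $\pi_0$ be that of independent tosses with biases $\frac12+\epsilon_j$.

   By the chain rule, the relative entropy of $\pi_0$ with respect to $\pi_\theta$ is at most $6\sum_j\epsilon_j^2\,\pi_0(|p_j-\theta|<2\epsilon_j)$. The integral of this over $\theta$ is at most $24\sum_j\epsilon_j^3<\infty$. Hence $\pi_0\ll\pi_\theta$ for some $\theta$. The convergence $(S_N-N/2)/N^{3/5}\to5/12$ holds a.s. under $\pi_0$, so it has positive probability under $\pi_\theta$. Thus (2.1) fails with $d_N=N^{3/5}$.

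4. Theorem 5.4 is false for the random payoffs that Baños allows. Let player II have one strategy, and let $a\in\{0,1\}$ cost $2a+\zeta$, where $\zeta$ is a toss of a coin with bias $\theta$. Let $W$ be the tail event that the frequency of odd losses converges and that, for all large $j$, the integer part of $X_j/2$ is the $j$th binary digit of the limit. A player who knows $\theta$ secures $W$.

   Now fix any rule and let $\theta$ be uniform on $(0,1)$. After $N$ subgames the posterior density of $\theta$ is at most $N+1$. The probability that the choices in subgames $n,\dots,N$ all match the digits of $\theta$ is therefore at most $(N+1)2^{-(N-n+1)}$, which tends to $0$. So $W$ has probability zero for almost every $\theta$.

5. Megiddo [13] also showed that the value of an unknown game can be attained. For bounded losses, Auer, Cesa-Bianchi, Freund and Schapire [1] obtained an expected excess loss of order $(mN\log m)^{1/2}$. Recent papers [8], [11], [20] reduce the expected excess when more is observed or a weaker benchmark is used. None of these results needs the level, as Theorem 5.1 does. They bound the size of the excess, however, and do not transfer general laws. We know of no earlier result giving (2.2)–(2.5) in an unknown game against a reacting opponent, even when the value is known. With no opponent, the benefit of knowing the best mean is studied in [4].

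   The closest precedents for Theorem 5.1 are the theorems that an ignorant forecaster can pass a prescribed test; see Vovk, Takemura and Shafer [18] and Shmaya [15]. There the forecaster announces the probabilities against which the outcomes are judged. Here the standard is fixed, and the player must steer the outcomes themselves through an unknown mechanism, seeing only the effect of the strategy he used.

   Our runs are related to the log-barrier methods of Wei and Luo [19] and of Zimmert and Marinov [21], whose analysis involves the sum $\sum_ap^*(a)/p(a)$. Those methods incur a second-order error at each step. The identity (5.1) has none, and this is what lets it handle an arbitrary test. Giving each strategy an equal allowance, and the resulting $m$th root, have a counterpart in the work of Riou, Honda and Sugiyama [14] on the probability of ruin with no opponent. Trying hypotheses in turn until one survives its test is a familiar device, used for general goals in [7]. Taking the most favorable hypothesis first, as in Theorems 5.3 and 5.4(ii), is the principle of Baños's own rule.
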